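# Finite-Time Comparison of Double Q-learning with Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Double Q-learning is meant to overestimate less than Q-learning. Its finite-time guarantees, however, control only the size of the error, and the classical argument about the sign needs independent estimators, which bootstrapping does not provide. In this paper, we compare the two algorithms directly on the same samples. For the learning rate $t^{-\omega}$, we show that with high probability the average of the two estimators lies below the iterate of Q-learning run at half that rate, up to a transient and a remainder $\tilde O((1-\gamma)^{-3}T^{-\omega})$. This remainder is negligible on the scale $T^{-\omega/2}$ of the maximization bias. The result holds in every entry of every finite MDP, for synchronous, asynchronous and adaptively collected samples.

We then determine which versions with $K$ estimators share this property. If estimator $j$ evaluates the greedy action of estimator $i$ with doubly stochastic weight $W_{ij}$, the comparison holds if and only if $\sum_i\min_{j\ne i}W_{ij}\ge1$. Otherwise cross-evaluation can create bias. Three estimators in a cycle, or two with any self-weight in $(1/2,1)$, overestimate by order $T^{-\omega/2}$ on an instance where the bias of Q-learning is $O(T^{-\omega})$.

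## 1 Introduction

Q-learning (Watkins and Dayan, 1992) bootstraps from the largest of several noisy action values, and so tends to overestimate (Thrun and Schwartz, 1993). Double Q-learning (van Hasselt, 2010) keeps two estimators and lets each evaluate the action selected by the other. Its justification is a one-step lemma: if the estimators are independent and unbiased, the resulting value has no positive bias.

The iterates of the algorithm satisfy neither hypothesis in general, because each estimator is trained on the other. The finite-time analysis of Xiong et al. (2020) exploits this coupling. It shows that the difference $Q^B-Q^A$ contracts, and then treats $Q^A$ as a perturbed Q-learning iterate. The perturbation is at least as large as the maximization bias and has no definite sign. Hence the analysis cannot tell whether the algorithm achieves its purpose, or even whether it can make overestimation worse.

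Where that analysis studies the difference of the estimators, we study their sum. *We ask whether double Q-learning stays below Q-learning on every MDP when both see the same data, and which feature of its update is responsible.*

### 1.1 Our contributions

- We prove a finite-time, entrywise comparison between double Q-learning and Q-learning (Theorem 1). It needs no action gap, no unique optimal policy and no distributional assumption on the samples. To our knowledge, it is the first guarantee on general MDPs that double Q-learning overestimates no more than Q-learning to leading order.

- We show that the comparison is governed by a one-step inequality for the target. The inequality is sufficient (Theorem 1) and is necessary at every continuity point of the target (Theorem 2). For cross-evaluation with weights $W$, it reduces to $\sum_i\min_{j\ne i}W_{ij}\ge1$ (Proposition 1).

- We show that separating selection from evaluation is not enough. Every irreducible invertible $W$ that violates the criterion overestimates at leading order on an instance where Q-learning does not (Theorem 3). This includes the cyclic scheme with three estimators, in which no estimator ever evaluates its own choice.

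The main technical step absorbs the noise of the random choice of estimator into the margin by which the ensemble is already below Q-learning. The proof therefore never needs the estimators to agree or to converge.

### 1.2 Related work

Finite-time bounds for double Q-learning were obtained by Xiong et al. (2020) and improved by Zhao et al. (2021). Na and Lee (2024) treat a simultaneous variant. These results bound a norm of the error.

The closest work is Weng et al. (2020). They show that the average of the two estimators has the same asymptotic mean-squared error as Q-learning with half the learning rate, and we adopt this pairing from them. They assume a unique optimal policy and linearize around it, which removes the maximization bias from both algorithms.

For Q-learning alone, Li et al. (2021) trace its suboptimal horizon dependence to overestimation, and Lee (2026) bounds the positive and negative errors separately. Zhang et al. (2024) show that under a constant learning rate $\alpha$, nonsmoothness of the Bellman operator produces a bias of order $\sqrt\alpha$.

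Multi-estimator targets include the weighted (Zhang et al., 2017), clipped (Fujimoto et al., 2018) and Maxmin (Lan et al., 2020) targets, and evaluation by the mean of the other estimators (Duryea et al., 2016; Peer et al., 2021). Bias in such methods has mostly been studied for one update, under a postulated error model (Lan et al., 2020; Ren et al., 2021), or on bandit-like MDPs (Döring et al., 2025). We study the actual iterates on arbitrary finite MDPs.

## 2 Preliminaries on Q-learning and Double Q-learning

### 2.1 Q-learning

Consider an MDP with a finite set $\mathcal X$ of state-action pairs, rewards in $[-1,1]$, discount factor $\gamma\in(0,1)$ and optimal Q-function $Q^*$. Action sets may depend on the state. We write $H=1/(1-\gamma)$, $[y]_+=\max\{y,0\}$, and $\|\cdot\|$ for the largest absolute entry.

Iteration $t$ provides a set $\mathcal X_t\subseteq\mathcal X$ and, for each $x\in\mathcal X_t$, a reward $R_t(x)$ and a next state $s'_t(x)$. Two standard cases are:

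- *Synchronous sampling:* $\mathcal X_t=\mathcal X$.
- *I.i.d. asynchronous sampling:* $\mathcal X_t$ is one pair drawn from a fixed positive distribution $d$.

In both, rewards and next states are independent draws from the MDP. Theorem 1 also allows the data to depend arbitrarily on the past.

Let $\alpha_t\in(0,1]$ be deterministic and nonincreasing, and let $K\ge2$. Our reference is Q-learning with $Q_1=0$ and rate $\beta_t(x)=(\alpha_t/K)\mathbf 1\{x\in\mathcal X_t\}$:

$$Q_{t+1}(x)=Q_t(x)+\beta_t(x)\big(R_t(x)+\gamma V_t(s'_t(x))-Q_t(x)\big),\qquad V_t(s)=\max_aQ_t(s,a).\tag{1}$$

The factor $1/K$ matches the speed of an estimator that is updated once in $K$ iterations on average.

### 2.2 Double Q-learning

We describe double Q-learning together with its $K$-estimator relatives. Let $q=(q^i(a))$ be the array of values that $K$ estimators assign to the actions at one state. A *target rule* is a measurable map $q\mapsto\Phi(q)\in\mathbb R^K$ such that $\Phi(\lambda q)=\lambda\Phi(q)$ for $\lambda>0$ and

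$$\min_{j,a}q^j(a)\le\Phi^i(q)\le\max_{j,a}q^j(a).\tag{2}$$

> **Algorithm 1: Q-learning with $K$ estimators**
>
> Set $Q^1_1=\dots=Q^K_1=0$. For $t=1,2,\dots$:
> 1. Receive the data of iteration $t$.
> 2. Draw $I_t$ uniformly from $\{1,\dots,K\}$, independently of everything so far.
> 3. With $V^i_t(s)=\Phi^i\big((Q^j_t(s,a))_{j,a}\big)$, set for $i=I_t$ and $x\in\mathcal X_t$
> $$Q^i_{t+1}(x)=Q^i_t(x)+\alpha_t\big(R_t(x)+\gamma V^i_t(s'_t(x))-Q^i_t(x)\big).$$
> 4. Leave all other entries unchanged.

For a doubly stochastic matrix $W$, the *cross-evaluation rule* is

$$\Phi^i(q)=\sum_jW_{ij}\,q^j(a^i),\qquad a^i=\arg\max_aq^i(a),$$

with ties broken in a fixed order. Double Q-learning is the case $K=2$, $W_{12}=W_{21}=1$. The *cyclic rule* has $W_{i,i+1}=1$, with indices modulo $K$.

A bar denotes the average over the $K$ estimators. By (2) and induction, $\|Q^i_t\|\le H$ and $\|Q_t\|\le H$. Thus every temporal difference is at most $2H$ in absolute value.

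## 3 Main results

We state the comparison and its converses, and then sketch the proof of the comparison. Complete proofs are in the Supplementary Materials.

### 3.1 Comparison with Q-learning

Two properties lead to the main theorem. The first concerns the one-step *excess*

$$\Gamma(q)=\bar\Phi(q)-\max_a\bar q(a).$$

For double Q-learning, $\Gamma\le0$, because $q^2(a^1)+q^1(a^2)\le q^2(a^1)+q^1(a^1)$. This uses no independence. The general criterion is as follows.

**Proposition 1.** *For a cross-evaluation rule, let $\kappa(W)=\sum_i\min_{j\ne i}W_{ij}$. If $\kappa(W)\ge1$, then $\Gamma\le0$ everywhere. If $\kappa(W)<1$, there is an array $q_*$ with $K$ actions such that $\bar q_*\equiv0$, each estimator has a unique greedy action, and $\Gamma(q_*)>0$.*

The second property holds for every target rule.

**Proposition 2 (Informal).** *After a transient, with high probability, $Q^i_t\le Q_t+\tilde O(H^2\sqrt{K\alpha_t})$ for all $i$.*

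On its own this says nothing about bias, whose scale is also $\sqrt{\alpha_t}$. When $\Gamma\le0$, however, it can be upgraded to a second-order bound on the average.

Let $E_L$ be the event that every pair occurs at least once in any $L$ consecutive sets among $\mathcal X_1,\dots,\mathcal X_T$. Synchronous sampling has $L=1$.

**Theorem 1.** *Suppose that $\Gamma\le0$, as holds for double Q-learning. Run Algorithm 1 and recursion (1) on the same data, which may depend arbitrarily on the past. Fix $T\ge3$, an integer $L\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, either $E_L$ fails or, for every $x\in\mathcal X$,*

$$\bar Q_T(x)\le Q_T(x)+4KH^3\alpha_{\lceil T/3\rceil}\ln\frac{3K|\mathcal X|T}{\delta}+15H\exp\Big(-\frac{\alpha_TT}{3KLH}\Big).\tag{3}$$

From now on, let $\alpha_t=t^{-\omega}$ with $\omega\in(0,1)$. For double Q-learning, (3) gives

$$\frac{Q^A_T+Q^B_T}{2}\le Q_T+\frac{24\ln(6|\mathcal X|T/\delta)}{(1-\gamma)^3T^{\omega}}+\frac{15}{1-\gamma}\exp\Big(-\frac{(1-\gamma)T^{1-\omega}}{6L}\Big).$$

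Any upper bound on the Q-learning iterate therefore transfers to double Q-learning, instance by instance. The data may come from an exploration policy that depends on both estimators.

Under synchronous or i.i.d. asynchronous sampling, some $L=O(\ln T)$ gives $\mathbb P(E_L)\ge1-1/T$ by a union bound. Taking $\delta=1/T$ and using boundedness, we obtain

$$\mathbb E\bar Q_T-Q^*\le\mathbb EQ_T-Q^*+O(T^{-\omega}\ln T).\tag{4}$$

For double Q-learning, symmetry gives $\mathbb EQ^A_T=\mathbb EQ^B_T$, so (4) applies to each estimator.

Fluctuations of order $\alpha_T$ between the two algorithms are unavoidable. Take $K=2$ and one pair, sampled at every iteration, that pays $\pm1$ with equal probability and terminates. Put $U=(Q^A-Q^B)/2$ and $D=\bar Q-Q$. With independent random signs $\varepsilon_t$,

$$U_{t+1}=(1-\beta_t)U_t+\beta_t\varepsilon_t(R_t-\bar Q_t),\qquad D_{t+1}=(1-\beta_t)D_t-\beta_t\varepsilon_tU_t.$$

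Squaring gives $\mathbb EU_t^2\sim\beta_t/2$, and then $D_T$ has mean zero and standard deviation asymptotic to $\alpha_T/4$.

### 3.2 When the comparison fails

The hypothesis of Theorem 1 is necessary, already on a very small MDP.

**Theorem 2.** *Suppose that $\Gamma(q_*)>0$ at an array $q_*$ where $\Phi$ is continuous. For all $\gamma,\omega\in(0,1)$, there are a three-state MDP and a pair $x_0$ such that, under synchronous sampling and for every $B>0$,*

$$\liminf_{T\to\infty}\mathbb P\big(\bar Q_T(x_0)\ge Q_T(x_0)+BT^{-\omega/2}\big)>0.$$

A cross-evaluation rule is continuous wherever the greedy actions are unique. Hence it satisfies the comparison on all MDPs **if and only if** $\kappa(W)\ge1$.

| Target rule | $\kappa(W)$ | Comparison |
|---|---|---|
| Double Q-learning | $2$ | holds |
| Mean of the other $K-1$ estimators | $K/(K-1)$ | holds |
| Fixed self-weight $w$, the rest shared equally | $K(1-w)/(K-1)$ | holds iff $w\le1/K$ |
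| Cyclic, $K\ge3$ | $0$ | fails |
| Clipped, $\min_jq^j(a^i)$, or Maxmin, $\max_a\min_jq^j(a)$ | not applicable | holds, as $\min_jq^j\le\bar q$ |

For $K=3$, the cyclic rule fails because of a Condorcet cycle. Let estimator $j$ give the values $2,1,-3$ to the actions $j,j-1,j+1$. Every action has average value $0$, yet every target equals $1$.

Theorem 2 leaves open whether such configurations matter on average. The next theorem shows that they can produce a bias where Q-learning has none at leading order.

**Theorem 3.** *Fix $\gamma,\omega\in(0,1)$.*

*(a) Let $W$ be irreducible and invertible, with $\kappa(W)<1$. There are an MDP, an i.i.d. sampling distribution, a pair $x_0$ and $c>0$ such that, for every $i$ and all large $T$,*

$$\mathbb EQ^i_T(x_0)-Q^*(x_0)\ge cT^{-\omega/2},\qquad\text{whereas}\qquad\|\mathbb EQ_T-Q^*\|=O(T^{-\omega}).$$

*The second bound also holds when Q-learning uses the rate $\lambda\alpha_t$, for any fixed $\lambda\in(0,1]$.*

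*(b) Consider the cyclic rule with $K\ge3$ under synchronous sampling. For every $B>0$, there are an MDP, a pair $x_0$ and $c>0$ such that, for every $i$ and all large $T$,*

$$\mathbb EQ^i_T(x_0)-Q^*(x_0)\ge cT^{-\omega/2}\ge B\,\|\mathbb EQ_T-Q^*\|.$$

For irreducible invertible $W$, the criterion $\kappa(W)\ge1$ is thus also equivalent to the bias bound (4).

For $K=2$, a fixed self-weight $w$ interpolates between double Q-learning and two separate copies of Q-learning, but the bias does not interpolate. Take any $w\in(1/2,1)$ and its instance from part (a). That rule overestimates by order $T^{-\omega/2}$, while Q-learning and double Q-learning both overestimate by $\tilde O(T^{-\omega})$ at most.

### 3.3 Proof Sketch of Theorem 1

**Part I: A reflected recursion (Lemma 1).** We bound a nonnegative process that contracts, receives martingale noise of size $B$, and is reflected at zero. It stays below $\tilde O(HB\sqrt{\alpha})$, even when the updated entries are chosen adaptively.

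**Part II: Bounding $Q^i_t-Q_t$ (Proposition 2).** The two algorithms share their data, so only the noise from $I_t$ separates them. It has size $O(KH)$. Part I then gives a ceiling $u$ of order $\sqrt\alpha$ on every $Q^i_t-Q_t$.

**Part III: Bounding $\bar Q_t-Q_t$ (Lemma 2).** The condition $\Gamma\le0$ makes the drift of the average contractive from above. Its noise comes from the differences $Q^i_t-Q_t$, for which we have no small lower bound. Because of the ceiling, however, one of them can be far below zero only if their average is also below zero. We charge that part of the noise to this margin. The remaining noise has size $O(Ku)$, and Part I yields a bound of order $u\sqrt\alpha$, that is, of order $\alpha$.

## 4 Conclusion

On every finite MDP, the average of the double Q-learning estimators stays below Q-learning up to a second-order term. The reason is a deterministic inequality between the targets, and $\kappa(W)\ge1$ identifies exactly the cross-evaluation rules that inherit it.

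The comparison is one-sided, so it implies neither a strict reduction of bias nor a smaller absolute error. We have not determined the exact criterion for the weaker statement (4) when $W$ is singular or when only synchronous sampling is allowed.

# Supplementary Materials

## A Proof of Proposition 1

Let $M=\sum_j\max_aq^j(a)$. Define the regrets $g_{ij}=q^j(a^j)-q^j(a^i)\ge0$, so that $g_{ii}=0$, and put $g_i=\sum_jg_{ij}$. Since the columns of $W$ sum to one,

$$K\bar\Phi(q)=M-\sum_{i,j}W_{ij}g_{ij}\le M-\kappa(W)\min_ig_i,\qquad K\bar q(a^i)=M-g_i.$$

If $\kappa(W)\ge1$, it follows that $\bar\Phi(q)\le\max_i\bar q(a^i)$, and so $\Gamma(q)\le0$.

Suppose that $\kappa(W)<1$. Choose a matrix $g$ with zero diagonal, positive off-diagonal entries and unit row sums. By concentrating row $i$ on an index $j\ne i$ that minimizes $W_{ij}$, we can ensure $\sum_{i,j}W_{ij}g_{ij}<1$.

Set $q_*^j(a)=1/K-g_{aj}$ for $a=1,\dots,K$. Then $\bar q_*\equiv0$, the unique greedy action of estimator $j$ is $j$, and

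$$K\Gamma(q_*)=1-\sum_{i,j}W_{ij}g_{ij}>0.\qquad\blacksquare$$

## B Proof of Theorem 1

Let $\mathcal G_t$ be generated by everything up to and including the data of iteration $t$, but not $I_t$. Put

$$t_1=\lceil T/3\rceil,\quad t_2=\lceil2T/3\rceil,\quad\alpha=\alpha_{t_1},\quad\ell=\ln\frac{3K|\mathcal X|T}{\delta},\quad\rho=\exp\Big(-\frac{\alpha_TT}{3KLH}\Big).$$

Both $t_2-t_1$ and $T-t_2$ are at least $T/3-1$.

### B.1 Part I: A reflected recursion

We separate a noise process from a contraction, following Tsitsiklis (1994), Even-Dar and Mansour (2003) and Xiong et al. (2020). Here the noise process is reflected at zero.

**Lemma 1.** *Let $\mathcal Y$ be a finite set. Attach each $y\in\mathcal Y$ to a pair in $\mathcal X$, and write $\beta_t(y)$ for the rate of that pair. Let $z_t(y)$ be $\mathcal G_{t+1}$-measurable. Suppose that, given $\mathcal G_t$, it has mean zero and lies in an interval of deterministic length $B>0$.*

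*Fix $t_0\in\{t_1,t_2\}$. Outside an event of probability at most $2|\mathcal Y|Te^{-\ell}$, the following holds on $E_L$. If $n_t\in[0,2H]^{\mathcal Y}$ satisfies*

$$n_{t+1}(y)\le\Big[(1-\beta_t(y))n_t(y)+\beta_t(y)\big(\gamma\|n_t\|+z_t(y)\big)\Big]_+\qquad(t_0\le t<T),\tag{5}$$

*then for $t_0+T/3-1\le t\le T$,*

$$\|n_t\|\le HB\sqrt{\alpha\ell/(2K)}+6H\rho.$$

*Proof.* We suppress $y$ where possible.

**Step 1: Bounding the reflected noise.** Define $Z_{t_0}=0$ and $Z_{t+1}=[(1-\beta_t)Z_t+\beta_tz_t]_+$. Let $b=\alpha/K$, so that $\beta_t\le b$. For $\lambda>0$, put $\Lambda=\exp(\lambda^2bB^2/8)$. Hoeffding's lemma and convexity give

$$\mathbb E[e^{\lambda Z_{t+1}}\mid\mathcal G_t]\le1+\exp\big((1-\beta_t)\lambda Z_t+\lambda^2\beta_t^2B^2/8\big)\le1+(1-\beta_t)e^{\lambda Z_t}+\beta_t\Lambda.$$

The right side is at most $e^{\lambda Z_t}+2\Lambda$. Hence $e^{\lambda Z_t}+2\Lambda(T-t)$ is a nonnegative supermartingale on $[t_0,T]$, with initial value at most $2\Lambda T$.

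Take $\zeta=B\sqrt{b\ell/2}$ and $\lambda=4\zeta/(bB^2)$. The maximal inequality yields

$$\mathbb P\big(\max_tZ_t>\zeta\big)\le2\Lambda Te^{-\lambda\zeta}=2Te^{-\ell}.$$

After a union bound, we may assume $Z_t(y)\le\zeta$ for all $t$ and $y$.

**Step 2: Contraction.** Let $p_t=[n_t-Z_t-\gamma H\zeta]_+$. Then $n_t\le p_t+Z_t+\gamma H\zeta$. Since $1+\gamma H=H$, also $\|n_t\|\le\|p_t\|+H\zeta$. The expression inside the bracket in (5) is therefore at most

$$(1-\beta_t)p_t+\beta_t\gamma\|p_t\|+\gamma H\zeta+Z_{t+1}.$$

This quantity is nonnegative, so it bounds $n_{t+1}$. Consequently,

$$p_{t+1}\le(1-\beta_t)p_t+\beta_t\gamma\|p_t\|.$$

Thus $\|p_t\|$ is nonincreasing, and an entry cannot increase between its updates. On $E_L$, each entry is updated in every window of $L$ iterations. Considering its last update in the window gives

$$\|p_{t+L}\|\le\Big(1-\frac{\alpha_T}{KH}\Big)\|p_t\|.$$

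For the stated $t$, at least $T/(3L)-2$ windows have been completed. As $\alpha_T/(KH)\le1/2$ and $\|p_{t_0}\|\le2H$, we get $\|p_t\|\le2eH\rho\le6H\rho$. Adding $H\zeta$ proves the lemma. $\blacksquare$

### B.2 Part II: Bounding $Q^i_t-Q_t$

Write $e^i_t=Q^i_t-Q_t$. For $x\in\mathcal X_t$, write $f^i_t(x)=V^i_t(s'_t(x))-V_t(s'_t(x))$. By (2),

$$f^i_t(x)\le\max_{j,x'}e^j_t(x').\tag{6}$$

In this part and the next, noise terms are set to zero for $x\notin\mathcal X_t$.

**Proposition 2.** *Let $u=H^2\sqrt{2K\alpha\ell}+6H\rho$. For every target rule, outside an event of probability at most $2K|\mathcal X|Te^{-\ell}$, the event $E_L$ implies $e^i_t(x)\le u$ for all $i$, $x$ and $t\in[t_2,T]$.*

*Proof.* Let $\Delta^i_t(x)$ be the temporal difference of estimator $i$. Subtracting (1) from Algorithm 1 gives

$$e^i_{t+1}=(1-\beta_t)e^i_t+\beta_t(\gamma f^i_t+z^i_t),\qquad z^i_t=(K\mathbf 1\{I_t=i\}-1)\Delta^i_t.$$

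Given $\mathcal G_t$, the variable $z^i_t(x)$ has mean zero and lies in an interval of length $2KH$. By (6), the process $n_t(i,x)=[e^i_t(x)]_+$ satisfies (5). Apply Lemma 1 with $t_0=t_1$. $\blacksquare$

### B.3 Part III: Bounding $\bar Q_t-Q_t$

**Lemma 2.** *Let $u>0$, and let $v\in\mathbb R^K$ have all entries at most $u$. There is a vector $\tilde v$ with average $[\bar v]_+$ such that, for every $i$,*

$$u-Ku\le\tilde v^i\le u,\qquad0\le\tilde v^i-v^i\le K[-\bar v]_+.$$

*Proof.* If $\bar v\ge0$, take $\tilde v=v$. Otherwise take $\tilde v^i=u-\frac{u}{u-\bar v}(u-v^i)$, which has average zero.

In both cases, the numbers $u-\tilde v^i$ are nonnegative with average at most $u$, and the numbers $\tilde v^i-v^i$ are nonnegative with average $[-\bar v]_+$. Each of $K$ nonnegative numbers is at most $K$ times their average. $\blacksquare$

**Proof of Theorem 1.** Only estimator $I_t$ moves at iteration $t$, so

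$$\bar e_{t+1}(x)=\bar e_t(x)+\beta_t(x)\big(\gamma f^{I_t}_t(x)-e^{I_t}_t(x)\big).$$

Put $n_t=[\bar e_t]_+$. The hypothesis $\Gamma\le0$ gives

$$\bar f_t(x)\le\max_a\bar Q_t(s'_t(x),a)-\max_aQ_t(s'_t(x),a)\le\|n_t\|.\tag{7}$$

Let $A_t\in\mathcal G_t$ be the event that $e^i_t(x)\le u$ for all $i$ and $x$. On $A_t$, (6) also gives $f^i_t(x)\le u$. Apply Lemma 2 to the vectors $e_t(x)$ and $f_t(x)$. Suppressing $x$ and using $K\beta_t\le1$,

$$\bar e_{t+1}\le n_t-[-\bar e_t]_++\beta_t\big(\gamma\tilde f^{I_t}_t-\tilde e^{I_t}_t+K[-\bar e_t]_+\big)\le n_t+\beta_t\big(\gamma\tilde f^{I_t}_t-\tilde e^{I_t}_t\big).$$

Given $\mathcal G_t$, the variable $\gamma\tilde f^{I_t}_t-\tilde e^{I_t}_t$ lies in an interval of length $2Ku$. By (7), its conditional mean is

$$\gamma[\bar f_t]_+-n_t\le\gamma\|n_t\|-n_t.$$

Let $z_t$ be this variable minus its conditional mean on $A_t$, and zero off $A_t$. Then $z_t$ meets the assumptions of Lemma 1 with $B=2Ku$, and (5) holds whenever $A_t$ does.

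Now apply Proposition 2, and Lemma 1 with $t_0=t_2$. The exceptional events have total probability at most $2(K+1)|\mathcal X|Te^{-\ell}\le\delta$. Outside them, on $E_L$,

$$\|n_T\|\le Hu\sqrt{2K\alpha\ell}+6H\rho=2KH^3\alpha\ell+6H^2\rho\sqrt{2K\alpha\ell}+6H\rho.$$

By the arithmetic-geometric mean inequality, the middle term is at most $2KH^3\alpha\ell+9H\rho^2$. Since $\rho\le1$, this proves (3). $\blacksquare$

## C Proof of Theorem 2

### C.1 Part I: First-order dynamics on acyclic MDPs

This part is also used for Theorem 3. All our examples are acyclic apart from an absorbing terminal state with reward zero, whose entries remain zero. There are two kinds of nonterminal pairs.

- A *noisy pair* pays $\pm1$ with equal probability and terminates.
- Any other pair $x$ pays zero. It has *weights* $c_{xs}=\gamma P(s\mid x)$, of total at most $\gamma$, on previously defined states. It terminates with the remaining probability.

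In particular, $Q^*=0$.

For i.i.d. sampling, we assign *rates* $r(x)>0$ and put $d(x)=r(x)/Z$, where $Z=\sum_xr(x)$. For synchronous sampling, put $r=d=Z=1$. Let $\eta_t=\alpha_t/(KZ)$ and define the averaging operator $F_r$ by

$$(F_rf)_1=0,\qquad(F_rf)_{t+1}=(1-r\eta_t)(F_rf)_t+r\eta_tf_t.$$

Thus $(F_rf)_t=\sum_{k<t}\nu_{k,t}f_k$, with $\nu_{k,t}=r\eta_k\prod_{j=k+1}^{t-1}(1-r\eta_j)$. The sum of these coefficients is at most one and tends to one.

We use the following form of the lemma of Chung (1954). If $y_{t+1}=(1-b_t)y_t+b_tf_t$, with $b_t\sim bt^{-\omega}$ and $b>0$, then for every $p\ge0$,

$$\liminf t^pf_t\le\liminf t^py_t\le\limsup t^py_t\le\limsup t^pf_t.\tag{8}$$

Indeed, $(1+1/t)^p=1+o(b_t)$. Hence $t^py_t$ follows an averaging recursion with nonsummable steps and inputs $(1+o(1))t^pf_t$.

Write $O_2(a_t)$ for a random term of $L^2$ norm $O(a_t)$, with constants that may depend on the instance. Bold letters denote vectors over the $K$ estimators. Define

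$$\chi^i_t(x)=\frac{K\,\mathbf 1\{x\in\mathcal X_t,\ I_t=i\}}{d(x)},\qquad\xi^i_t(x)=\chi^i_t(x)R_t(x).$$

The arrays $\xi_t$ are i.i.d., bounded and centered. Their entries are uncorrelated, have variance $K/d(x)$ at noisy pairs, and vanish elsewhere.

**Lemma 3.** *All entries of both algorithms are $O_2(\sqrt{\alpha_t})$, and*

$$\mathbf Q(x)=F_{r(x)}\Big[\xi(x)+\sum_sc_{xs}\mathbf V(s)\Big]+O_2(\alpha_t),\qquad Q(x)=F_{r(x)}\Big[\bar\xi(x)+\sum_sc_{xs}V(s)\Big]+O_2(\alpha_t).$$

*Proof.* The increment of $Q^i(x)$ is $r(x)\eta_t\chi^i_t\Delta^i_t$. Given the earlier iterations, $\chi^i_t\Delta^i_t$ has mean $\sum_sc_{xs}V^i_t(s)-Q^i_t(x)$. Let $z_t$ be its deviation from this mean. Then

$$Q^i(x)=F_{r(x)}\Big[\sum_sc_{xs}V^i(s)+z\Big].$$

By orthogonality and (8), $F_r$ maps a martingale difference sequence of size $O_2(t^{-p})$ to a sequence of size $O_2(\sqrt{\alpha_t}\,t^{-p})$. Since $z$ is bounded, induction over the acyclic order, with (2) and (8), shows that all entries are $O_2(\sqrt{\alpha_t})$.

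It follows that $z-\xi^i(x)$ is a martingale difference sequence of size $O_2(\sqrt{\alpha_t})$. Its contribution is therefore $O_2(\alpha_t)$. For Q-learning, replace $\chi^i$ by $\bar\chi$. $\blacksquare$

### C.2 Part II: Following a violating array

**Step 1: A robust violation.** There are $c_1,C_1>0$ such that, for every $A\ge0$ and every array $e$,

$$\Gamma(Aq_*+e)\ge c_1A-C_1\|e\|.\tag{9}$$

To see this, put $c_1=\Gamma(q_*)/2$ and choose $\delta_0>0$ such that $\Gamma\ge c_1$ within distance $\delta_0$ of $q_*$. If $\|e\|<\delta_0A$, use homogeneity. Otherwise use $A\le\|e\|/\delta_0$ and $|\Gamma(q)|\le2\|q\|$.

**Step 2: The MDP.** The pair $x_0$, at a state with one action, leads to a state $s_1$. That state has one noisy pair for each action of $q_*$.

Write $q_t=(Q^i_t(s_1,a))_{i,a}$ and $X=F_1[\xi(s_1,\cdot)]$. Lemma 3 gives $q_t=X_t+O_2(\alpha_t)$ and $Q_t(s_1,\cdot)=\bar q_t+O_2(\alpha_t)$. Hence

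$$\bar Q_T(x_0)-Q_T(x_0)=\gamma F_1[\Gamma(q)]_T+O_2(\alpha_T).\tag{10}$$

**Step 3: An event of positive probability.** Let $N=\lfloor1/\eta_T\rfloor$, which is $o(T)$. Put $T_0=T-N$ and $\tau_t=(t-T_0)/N$. Let $X'$ follow the recursion of $X$, restarted from zero at $T_0$:

$$X'_t=\sum_{k=T_0}^{t-1}\eta_k\xi_k-\sum_{k=T_0}^{t-1}\eta_kX'_k.$$

Then $\|X_t-X'_t\|\le\|X_{T_0}\|$.

By the functional central limit theorem, the first sum divided by $\sqrt{\alpha_T}$ converges, in the time $\tau\in[0,1]$, to a standard Brownian motion. By Grönwall's inequality, $X'/\sqrt{\alpha_T}$ converges to the corresponding Ornstein–Uhlenbeck process. The support of that process contains every continuous path starting at zero. So for each $A>0$, the event

$$S_A=\Big\{\max_{T_0\le t\le T}\big\|X'_t/\sqrt{\alpha_T}-A\tau_tq_*\big\|<1\Big\}$$

satisfies $\liminf_T\mathbb P(S_A)>0$.

On $S_A$, inequality (9) gives

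$$F_1[\Gamma(q)]_T\ge\sqrt{\alpha_T}\Big(c_1A\sum_{t=T_0}^{T-1}\nu_{t,T}\tau_t-C_1\Big)-M_T-C_1F_1[\|q-X\|]_T,$$

where $M_T=C_1\|X_{T_0}\|+|F_1[\Gamma(q)]_{T_0}|$. The sum tends to $\int_0^1\tau e^{\tau-1}d\tau=1/e$, and the last term is $O_2(\alpha_T)$.

The variable $M_T$ is $O_2(\sqrt{\alpha_T})$ and is independent of $S_A$. Hence, given $S_A$, it is at most $C_2\sqrt{\alpha_T}$ with probability at least $1/2$, where $C_2$ does not depend on $A$. Taking $A$ large and using (10) proves the theorem. $\blacksquare$

## D Proof of Theorem 3

We build actions that Q-learning cannot tell apart at leading order, but on which the estimators disagree. A first decision turns this disagreement into an excess of either sign. A second decision keeps the excess only when it is positive.

The cyclic matrix is irreducible and invertible, with $\kappa=0$ for $K\ge3$. One construction therefore serves both parts of the theorem.

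### D.1 Part I: The MDP and its static values

Put $\theta=\gamma/2$. From a state $s$, we build two states with one action each.

- The *plain link* $\mathsf P(s)$ has weight $\theta$ on $s$.
- The *lazy link* $\mathsf L(s)$ has weight $(1-\theta)\theta$ on $s$ and weight $\theta$ on $\mathsf P(s)$.

The MDP depends on integers $n\ge1$ and $m\ge2$, and is built as follows.

1. There are $K$ *sources* $o_1,\dots,o_K$, each with one action. In (a), that action is noisy. In (b), $o_a$ starts its own deterministic path of $m$ one-action states, the last of which is noisy.
2. State $s_0$ has one action, with weight $\theta/K$ on each $\mathsf P(o_b)$.
3. State $s_1$ has $K$ actions. Action $a$ has weight $\theta/K$ on $\mathsf L(o_a)$ and on each $\mathsf P(o_b)$ with $b\ne a$.
4. State $s_2$ has two actions $k=0,1$. Action $k$ has weight $\theta$ on the $n$-fold lazy link $\mathsf L^n(s_k)$.
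5. The pair $x_0$, at a new state with one action, has weight $\theta$ on $s_2$.

In (a), the sources have rate $1/m$, lazy links have rate $1/(1-\theta)$, and all other pairs have rate $1$.

We first compute the *static values*. These are obtained by fixing the source pairs at vectors $g(1),\dots,g(K)\in\mathbb R^K$ and setting $\mathbf Q(x)=\sum_sc_{xs}\mathbf V(s)$ at all later pairs. Every static value has norm at most $\|g\|$.

At a state with one action, $\mathbf V=W\mathbf Q$. Let $S=(1-\theta)I+\theta W$. A plain link multiplies the state value by $\theta W$, and a lazy link multiplies it by $\theta WS$. So the pair at $s_0$ has value $y$ and the pair $(s_1,a)$ has value $y+h(a)$, where

$$y=\frac{\theta^2}{K}W^2\sum_bg(b),\qquad h(a)=\frac{\theta^3}{K}W^2(W-I)g(a).$$

Adding $y$ to every action changes no greedy choice. Hence the state values at $s_0$ and $s_1$ are $v_0=Wy$ and $v_1=Wy+\Phi(h)$, and

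$$\max\{\bar v_0,\bar v_1\}=\bar y+[\bar\Phi(h)]_+.\tag{11}$$

By irreducibility, $W-I$ maps onto the space of vectors with average zero. The invertible matrix $W$ maps that space onto itself. Thus $g\mapsto h$ maps onto the arrays with $\bar h\equiv0$. For a standard Gaussian array $G$, this has two consequences.

- Almost surely, no estimator has a tie at $s_1$ when $g=G$.
- By Proposition 1 and homogeneity, $\bar\Phi(h)>1$ on a nonempty open set $\mathcal O$ of arrays $g$. Put $\mu=\mathbb P(G\in\mathcal O)>0$.

Finally, the pair $(s_2,k)$ has static value $\theta^{n+1}(WS)^nv_k$. Let $J$ be the matrix with all entries $1/K$. Since $S$ is doubly stochastic, irreducible and aperiodic,

$$(WS)^n-J=W^n(S^n-J)\to0.$$

Fix $n$ such that this matrix has operator norm at most $\mu/(6K^2)$ for $\|\cdot\|$. This choice does not depend on $m$.

### D.2 Part II: The sources vary slowly

By Lemma 3, $\mathbf Q(o_a)=X(a)+O_2(\alpha_t)$ and $Q(o_a)=\bar X(a)+O_2(\alpha_t)$, where

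$$X(a)=F_{1/m}\,\xi(a)\ \text{ in (a)},\qquad X(a)=(\gamma W)^{m-1}F_1^m\,\xi(a)\ \text{ in (b)}.$$

Here $\xi(a)$ is the noise at the $a$-th noisy pair. In (b), $W$ only permutes coordinates. So in both cases the $K^2$ entries of $X_t$ are centered and uncorrelated, with a common variance.

**Lemma 4.** *There is $C_m>0$ such that, with $\sigma_t=C_m\sqrt{\alpha_t}$, the array $X_t/\sigma_t$ converges in law to $G$ and its entries have variance tending to one. For the coefficients $\nu$ of each $F_r$ with $r\ge1$ used in the MDP,*

$$\limsup_{t\to\infty}\frac1{\sigma_t}\sum_{k<t}\nu_{k,t}\,\mathbb E\|X_t-X_k\|\le K^2\sqrt{2/m}.\tag{12}$$

*Proof.* For (12), it suffices to obtain the bound $\sqrt{2/m}$ for one entry, which we also call $X$.

*Case (a).* The variance $\Sigma_t$ satisfies

$$\Sigma_{t+1}=(1-\eta_t/m)^2\Sigma_t+(\eta_t/m)^2KZm.$$

By (8), $\Sigma_t\sim\alpha_t/2=:\sigma_t^2$. The covariance $c_t=\operatorname{Cov}(X_t,(F_rX)_t)$ satisfies

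$$c_{t+1}=(1-\eta_t/m)\big((1-r\eta_t)c_t+r\eta_t\Sigma_t\big),$$

so $c_t\sim\sigma_t^2\,r/(r+1/m)$. Therefore

$$\sum_k\nu_{k,t}\,\mathbb E(X_t-X_k)^2\le\Sigma_t+(F_r\Sigma)_t-2c_t\le(2/m+o(1))\sigma_t^2.$$

The Cauchy–Schwarz inequality gives the bound.

*Case (b).* Drop the factor $\gamma^{m-1}$ and write $X^{(l)}=F_1^l\xi$. Expand the covariance recursions and apply (8) inductively. This gives $\operatorname{Cov}(X^{(l)}_t,X^{(k)}_t)\sim C_{l,k}\alpha_t$, where $C_{1,1}=1/2$ and otherwise $2C_{l,k}=C_{l-1,k}+C_{l,k-1}$, with $C_{0,k}=C_{l,0}=0$. The solution is

$$C_{l,k}=\binom{l+k-2}{l-1}2^{1-l-k}.$$

In particular, $C_{m,m-1}=C_{m,m}$ and $C_{m-1,m-1}=\frac{2m-2}{2m-3}C_{m,m}$. Take $\sigma_t^2=C_{m,m}\alpha_t$. Then the $L^2$ norm $D_t$ of $X^{(m-1)}_t-X^{(m)}_t$ is asymptotic to $\sigma_t/\sqrt{2m-3}$.

Since $X^{(m)}_{j+1}-X^{(m)}_j=\eta_j(X^{(m-1)}_j-X^{(m)}_j)$,

$$\sum_k\nu_{k,t}\,\mathbb E|X^{(m)}_t-X^{(m)}_k|\le\sum_{j<t}\eta_jD_j\sum_{k\le j}\nu_{k,t}\le(F_1D)_t.$$

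Now use (8) and $1/(2m-3)\le2/m$.

*Normality.* In both cases, $X_t$ is a weighted sum of bounded independent arrays. By (8), the coefficients of one averaging operator have $\ell^3$ norm $O(\alpha_t^{2/3})$. Minkowski's inequality and (8) give the same for $F_1^m$. This is $o(\sigma_t)$, so Lyapunov's central limit theorem applies. $\blacksquare$

### D.3 Part III: The estimators overestimate

For processes indexed by $m$, write $Y\approx Y'$ if

$$\lim_{m\to\infty}\limsup_{t\to\infty}\mathbb E\|Y_t-Y'_t\|/\sigma_t=0.$$

Every $O_2(\alpha_t)$ term is $\approx0$.

**Step 1: Handling the discontinuity of $\Phi$.** Let $\operatorname{gap}(q)$ be the minimum over $i$ of the difference between the two largest entries of $q^i$. For every $\Lambda>0$,

$$\|\Phi(q')-\Phi(q)\|\le(1+\Lambda)\|q'-q\|+\psi_\Lambda(q),\qquad\psi_\Lambda(q)=2\|q\|\,\mathbf 1\{\Lambda\operatorname{gap}(q)\le4\|q\|\}.\tag{13}$$

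Indeed, if $\|q'-q\|<\operatorname{gap}(q)/2$, the greedy actions agree and the left side is at most $\|q'-q\|$. Otherwise it is at most $\|q'-q\|+2\|q\|$, and $2\|q\|\le\Lambda\|q'-q\|$ whenever the indicator vanishes.

Let $A$ be the linear map from $g$ to the static array at $s_1$. The function $\psi_\Lambda$ is homogeneous and upper semicontinuous. Lemma 4 and the bounded second moments therefore give

$$\limsup_t\mathbb E\psi_\Lambda(AX_t)/\sigma_t\le\mathbb E\psi_\Lambda(AG).\tag{14}$$

The right side tends to zero as $\Lambda\to\infty$, because $AG$ has no ties almost surely.

**Step 2: The iterates follow the static values.** We use two facts. In proving each, we let $t\to\infty$, then $m\to\infty$, then $\Lambda\to\infty$.

First, $q\approx AX$ implies $\Phi(q)\approx\Phi(AX)$. This follows from (13) and (14).

Second, let $f(g)$ be a fixed linear function of $(g,\Phi(Ag))$. Then $Y\approx f(X)$ implies $F_rY\approx f(X)$ for the rates $r\ge1$. Indeed, $F_rY\approx F_r[f(X)]$ by (8), and

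$$F_r[f(X)]_t-f(X_t)=\sum_k\nu_{k,t}\big(f(X_k)-f(X_t)\big)-\Big(1-\sum_k\nu_{k,t}\Big)f(X_t).$$

The first term is $\approx0$ by (12), (14), and (13) with $q=AX_t$. The second is $o(\sigma_t)$ in $L^1$.

Every static pair value, up to and including those at $s_2$, has the form $f$. Induction with Lemma 3 thus yields

$$\mathbf Q(s_2,k)\approx\theta^{n+1}(WS)^nv_k(X),\qquad k=0,1.\tag{15}$$

**Step 3: The second decision.** Suppose that all estimates of action $k$ are within $\epsilon$ of a number $b_k$. Then any greedy action has $b$-value at least $\max_kb_k-2\epsilon$, and so $\Phi^i\ge\max_kb_k-3\epsilon$.

Apply this at $s_2$ with $b_k=\theta^{n+1}\bar v_k(X_t)$ and with $\epsilon$ the largest deviation. Since $\bar y(X_t)$ has mean zero, (11) and Lemma 4 give

$$\liminf_t\mathbb E\max_kb_k/\sigma_t\ge\theta^{n+1}\mu.$$

Lemma 4 also gives $\limsup_t\mathbb E\|X_t\|/\sigma_t\le K^2$. By (15) and the choice of $n$,

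$$\limsup_t\mathbb E\epsilon/\sigma_t\le\theta^{n+1}\mu/6+o(1)\qquad(m\to\infty).$$

Hence $\liminf_t\mathbb EV^i_t(s_2)/\sigma_t\ge\theta^{n+1}\mu/3$ for all large $m$. Lemma 3 and (8) now give, for every $i$,

$$\liminf_{T\to\infty}\mathbb EQ^i_T(x_0)/\sigma_T\ge\theta^{n+2}\mu/3.\tag{16}$$

The right side does not depend on $m$, and $\sigma_T=C_mT^{-\omega/2}$.

### D.4 Part IV: Bounding the bias of Q-learning

*Case (a).* Fix $m$ large enough for (16). For any sequence $f$, let $Y=F_1[\theta f]$. Then

$$Y_{t+1}-Y_t=\eta_t(\theta f_t-Y_t)=\frac{\eta_t}{1-\theta}\big((1-\theta)\theta f_t+\theta Y_t-Y_t\big),$$

which says that

$$F_{1/(1-\theta)}\big[(1-\theta)\theta f+\theta F_1[\theta f]\big]=F_1[\theta f].$$

This is the classical uniformization identity for Markov chains. By Lemma 3, it means that Q-learning has the same value at $\mathsf P(s)$ and $\mathsf L(s)$, up to $O_2(\alpha_t)$.

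Consequently, the pair at $s_0$ and all $K$ pairs at $s_1$ equal one common linear function of the noise $\bar\xi$, up to $O_2(\alpha_t)$. The maximum is Lipschitz, so $V(s_0)$ and $V(s_1)$ equal that function to the same accuracy. Both pass through identical chains of links, and the same argument applies at $s_2$.

Every entry of $Q_t$ is therefore a deterministic linear function of centered noise, plus $O_2(\alpha_t)$. Since $Q^*=0$, this gives $\|\mathbb EQ_T-Q^*\|=O(T^{-\omega})$. For the rate $\lambda\alpha_t$, repeat the argument with $\eta_t=\lambda\alpha_t/Z$. Together with (16), this proves (a).

*Case (b).* On the source paths, the entries of $Q_t$ have mean exactly zero. By Step 2 of Part III, $F_1$ acts as the identity, up to $\approx$, on linear functions of $X$. A plain link thus multiplies the Q-learning value by $\theta$, and a lazy link multiplies it by $(1-\theta)\theta+\theta^2=\theta$.

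As in case (a), the actions at $s_1$ agree up to $\approx$, and so do those at $s_2$. Every entry off the source paths is therefore $\approx$ a linear function of the centered array $X$. The number of these entries does not depend on $m$, so

$$\lim_{m\to\infty}\limsup_{T\to\infty}\|\mathbb EQ_T-Q^*\|/\sigma_T=0.$$

Comparing this with (16) and taking $m$ large proves (b). $\blacksquare$
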